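\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{A Neyman-Pearson lemma for nondegenerate $G$-normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study the Neyman-Pearson problem for two nondegenerate $G$-normal distributions on $\R^d$ whose means range over arbitrary sets. Unless they are Gaussian, these sublinear expectations have no reference probability measure. We prove that a Borel optimal test nevertheless exists. If, under one hypothesis, the variance is uncertain in every direction, then the classical $0$--$1$ form is lost: the power of all nonrandomized tests stays a fixed distance below the optimum. For shifts of one $G$-normal distribution this condition is sharp. Under it, the optimal power against a small shift $\mu$ exceeds the level by an amount of order $|\mu|/\sqrt{\log(1/|\mu|)}$, and the exact constant is given by a Schwarz lemma. In dimension one, with bounded sets of means and a ratio of upper to lower null variance in $(1,2)$, every optimal test has a locally H\"older continuous version.

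\section{Introduction}

For two probability measures $P$ and $Q$, the Neyman-Pearson lemma gives two conclusions. A most powerful test exists at every level, and it rejects $P$ when the likelihood ratio exceeds a threshold. Randomization can occur only where the ratio equals the threshold. For two distinct normal distributions that set is negligible, so the optimal test is the indicator of a critical region.

Much work has gone into extending these conclusions to nonlinear expectations. Huber and Strassen \cite{HS} proved that two $2$-alternating capacities have a least favourable pair which serves at all levels. Cvitani\'c and Karatzas \cite{CK} and Rudloff and Karatzas \cite{RK} treated families with a reference measure by convex duality. Levy \cite{Levy} found, under symmetry and monotonicity assumptions, the minimax test between two relative entropy balls; it randomizes on a whole interval. Without a reference measure, Baumann \cite{Bau} and Larsson, Ramdas and Ruf \cite{LRR} obtained duality theorems using finitely additive measures. As noted in \cite{LRR}, such theorems do not provide an optimal test, even for weakly compact hypotheses.

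Our starting point is the paper of Sun and Ji \cite{SJ}. They asked whether the optimal test between two sublinear expectations is the classical test between a representative pair of probabilities. Under two conditions on the purely finitely additive parts, they showed that an optimal test has the form
\begin{equation}\label{form}
I_{\{dQ/dP>k\}}+B\,I_{\{dQ/dP=k\}},\qquad 0\le B\le1 .
\end{equation}
Two questions remain. Existence is proved in \cite{SJ} only when there is a reference measure, and is assumed otherwise, in particular for tests in Peng's space $L^1_c$. Moreover, (\ref{form}) identifies the test only off the set of ties, whose size is unknown.

We answer both questions for the $G$-normal distribution. It is the limit of normalized sums in Peng's central limit theorem \cite{Peng}, so testing it is the sublinear counterpart of the $z$-test. Peng and Zhou \cite{PZ} computed the size of the one-sided $z$-test in this model and approximated that of the two-sided test. To our knowledge, neither the existence nor the form of an optimal test was known. For one observation in $\R^d$ and nondegenerate covariances, we prove the following.

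\begin{enumerate}
\item A Borel optimal test always exists (Theorem \ref{exist}), although a nonlinear $G$-normal distribution has no reference measure (Example \ref{nondom}).
\item Suppose that, under one hypothesis, every nonzero linear functional has uncertain variance. Then nonrandomized tests cannot even approach the optimal power (Theorem \ref{main}). The condition is sharp (Example \ref{sharp}). In particular, no recalibration makes a $z$-test optimal, however small the uncertainty.
\item Suppose that one covariance set contains two distinct proportional matrices, as it does in every nonlinear one-dimensional case. Then the ties in (\ref{form}) have positive probability for every representative pair (Theorem \ref{ties}). For a small shift, this probability tends to one (Corollary \ref{allties}).
\item In dimension one, with bounded sets of means and a null variance ratio in $(1,2)$, every optimal test has a continuous version (Theorem \ref{holder}). Thus the optimum is attained in $L^1_c$.
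\item Under the condition in item 2, we determine the optimal power against a small shift, with the exact constant (Theorem \ref{local}).
\end{enumerate}
We do not obtain a closed formula for the optimal test, and we leave its continuity open outside the range in item 4.

Existence follows from a Fatou theorem for the $G$-heat equation which holds under all the underlying laws at once. Its proof adapts the probabilistic approach to boundary limits of harmonic functions (see \cite{Dur}). The main tool for the other results is a change of measure. It shows that adding independent Gaussian noise of variance $\eps$ to the data lowers a worst-case error of a critical region by at least a multiple of $\eps^{3/4}$, as long as that error is away from $0$ and $1$. Noise is known to improve certain suboptimal detectors \cite{Kay}; here the same noise works for all critical regions.

Section 2 sets up the problem. Section 3 deals with the existence and the form of optimal tests. Section 4 treats continuous tests and small shifts.

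\section{Problem Formulation}

A \emph{test} is a Borel function $f:\R^d\to[0,1]$. It is \emph{nonrandomized} if it is an indicator. We write $\gamma_b$ for the centered Gaussian law with covariance $b$ and for its density. The positive constants $c,C$ may change from line to line; they never depend on $\eps$ or on the test.

Let $\Sigma$ be a nonempty compact convex set of symmetric matrices with $\lambda I\le a\le\Lambda I$ for all $a\in\Sigma$, where $\lambda>0$. Put $G(A)=\frac12\max_{a\in\Sigma}\tr(aA)$.

\begin{definition}
A $\Sigma$-martingale is a continuous martingale $M$ with $M_0=0$ and $d\langle M\rangle_t=a_t\,dt$, $a_t\in\Sigma$, on any filtered probability space satisfying the usual conditions. For bounded Borel $f$, set
\[
S_tf(x)=\sup_M E[f(x+M_t)].
\]
The sublinear expectation $f\mapsto S_1f(\theta)$ is the $G$-normal distribution with mean $\theta$.
\end{definition}

A continuous martingale starting at $0$ is a $\Sigma$-martingale exactly when $M_t^{\top}AM_t-2G(A)t$ is a supermartingale for every symmetric $A$. The laws of $\Sigma$-martingales therefore form a convex, weakly compact set, which is stable under conditioning on the past.

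We use two known facts about the $G$-heat equation $u_t=G(D^2u)$. First, for bounded Lipschitz initial data $f$, the bounded viscosity solution is the supremum of $E[f(x+\int_0^t\sigma\,dW)]$ over adapted $\sigma$ with $\sigma\sigma^\top\in\Sigma$ \cite{DHP}. Second, bounded viscosity solutions are classical for $t>0$. More precisely, for some $\iota>0$, their $C^{1+\iota/2,2+\iota}$ norm on $[\frac12,1]\times\R^d$ is at most $C\sup|u|$ \cite{Kry,Wang}.

Let $\mathcal U$ be the set of classical solutions $u:(0,\infty)\times\R^d\to[0,1]$. By scaling, $\mathcal U$ is compact in $C^{1,2}_{\rm loc}$ and
\begin{equation}\label{reg}
\sqrt t\,|Du|+t|D^2u|+t|u_t|\le C,\qquad u\in\mathcal U .
\end{equation}
By It\^o's formula, $u(T-s,x+M_s)$, $s<T$, is a supermartingale for every $u\in\mathcal U$ and every $\Sigma$-martingale $M$.

\begin{lemma}
For every test $f$, the function $(t,x)\mapsto S_tf(x)$ belongs to $\mathcal U$. For a fixed positive definite $b$ and all $\eps>0$,
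\begin{equation}\label{cost}
S_1S_\eps f\le S_1f+C\eps,\qquad S_1(f*\gamma_{\eps b})\le S_1f+C\eps .
\end{equation}
\end{lemma}

\begin{proof}
For Lipschitz $f$, the first claim follows from the two facts above and the supermartingale property. Being compact, $\mathcal U$ is closed under pointwise limits of nets. If $f$ is upper semicontinuous, take Lipschitz tests $f_n\downarrow f$. Weak compactness gives $S_tf_n\downarrow S_tf$. If $f$ is Borel, Lusin's theorem shows that $S_tf$ is the increasing limit of $S_tg$ over the upper semicontinuous tests $g\le f$.

Finally, $S_1S_\eps f\le S_{1+\eps}f$ and $S_1(f*\gamma_{\eps b})\le(S_1f)*\gamma_{\eps b}$. Hence (\ref{cost}) follows from (\ref{reg}).
\end{proof}

The next estimate uses a Gaussian barrier; see \cite{HWZ} for upper bounds of the same kind.

\begin{lemma}\label{ball}
Let $\kappa=d\Lambda/(2\lambda)$. For every $\Sigma$-martingale $M$, $z\in\R^d$ and $T,\eps>0$,
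\[
E\exp\Big(-\frac{|M_T-z|^2}{2\lambda\eps}\Big)\ge\Big(\frac{\eps}{T+\eps}\Big)^{\kappa}\exp\Big(-\frac{|z|^2}{2\lambda T}\Big).
\]
In particular, for $\delta>0$, the probability of $\{|M_T-z|\le\delta\}$ has a positive lower bound independent of $M$.
\end{lemma}

\begin{proof}
The function $w=t^{-\kappa}e^{-|x|^2/(2\lambda t)}$ satisfies $w_t\le\frac12\tr(aD^2w)$ for all $a\in\Sigma$. So $w(T+\eps-s,M_s-z)$ is a submartingale, which gives the inequality. The event $\{|M_T-z|>\delta\}$ contributes at most $e^{-\delta^2/(2\lambda\eps)}=o(\eps^\kappa)$ to its left side.
\end{proof}

Now take two such sets $\Sigma_1,\Sigma_2$, with operators $S^1,S^2$, and two nonempty sets $\Theta_1,\Theta_2\subset\R^d$. The null hypothesis and the alternative are
\[
\rho_i(f)=\sup_{\theta\in\Theta_i}S^i_1f(\theta),\qquad i=1,2 .
\]
The power of a test $f$ is $\bar\rho_2(f)=1-\rho_2(1-f)$.

\begin{problem}\label{prob}
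Given $\alpha\in(0,1)$, maximize $\bar\rho_2(f)$ over all tests with $\rho_1(f)\le\alpha$.
\end{problem}

We denote the supremum by $\beta=\beta(\alpha)$ and call a maximizer an \emph{optimal test}. The function $\beta(\cdot)$ is concave. Each hypothesis contains a nondegenerate Gaussian law, and these laws are equivalent. Hence $\alpha\le\beta<1$ and $\beta(0+)=0$.

\begin{definition}
Probability measures $(P,Q)$ form a representative pair at level $\alpha$ if $E_P\le\rho_1$ and $E_Q\le\rho_2$ on bounded Borel functions, and $E_Q[f]\le\beta$ for every test with $E_P[f]\le\alpha$.
\end{definition}

Every optimal test is then most powerful for $P$ against $Q$. By the classical lemma it has the form (\ref{form}), where the threshold $k$ satisfies
\begin{equation}\label{mult}
kE_P[f]+E_Q[1-f]\ge k\alpha+1-\beta\quad\text{for all tests }f .
\end{equation}
Taking $f=1$ gives $k\ge(1-\beta)/(1-\alpha)>0$.

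Fabes and Kenig \cite{FK} showed that a uniformly elliptic diffusion can have singular marginals. The following example shows directly that no measure can serve as a reference measure.

\begin{example}\label{nondom}\rm
Suppose $\Sigma$ is not a singleton. Choose $a_1,a_2\in\Sigma$ and $\xi\in\R^d$ with $s_1:=\xi^\top a_1\xi<s_2:=\xi^\top a_2\xi$, and let $f_n(x)=\cos(n\xi\cdot x)$. Assume that all laws of $M_1$ are absolutely continuous with respect to a probability $K$. Choose a subsequence $f_{n_j}$ which converges weak$^*$ in $L^\infty(K)$, with $2\le n_{j+1}/n_j\to\infty$. Then $E[f_{n_j}(M_1)]$ converges for every $M$.

Put $t_j=n_j^{-2}$. Let $M$ have covariance $a_2$ on $[1-t_j,1-t_j/2]$ when $j$ is even and $f_{n_j}(M_{1-t_j})<0$, and covariance $a_1$ at all other times. The phase $n_j\xi\cdot M_{1-t_j}$ has an independent Gaussian summand whose variance tends to infinity. So it is asymptotically uniform modulo $2\pi$. Up to an error tending to $0$ in $L^2$, the remaining increment of the phase is conditionally Gaussian with variance $s_1$ or $(s_1+s_2)/2$. Thus $E[f_{n_j}(M_1)]$ tends to $0$ along odd $j$ and to $\pi^{-1}(e^{-s_1/2}-e^{-(s_1+s_2)/4})>0$ along even $j$. Hence no such $K$ exists.
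\end{example}

\section{Existence and representation of optimal tests}

\subsection{Existence of optimal tests}

Without a reference measure, Koml\'os' theorem cannot be applied to a maximizing sequence. Instead we pass to the limit in $\mathcal U$ and recover a test as a boundary value.

\begin{proposition}\label{fatou}
Let $u\in\mathcal U$, $q\in(0,1)$ and $t_n=q^n$. Define the test
\[
\hat u(x)=\limsup_{N\to\infty}\frac1N\sum_{n=1}^Nu(t_n,x).
\]
For any $\theta$ and any $\Sigma$-martingale $M$, the vector $X=\theta+M_1$ has the following properties.

(i) Almost surely, $\frac1N\sum_{n\le N}|u(t_n,X+\sqrt{t_n}z)-\hat u(X)|\to0$ for every $z\in\R^d$.

(ii) $E[\hat u(X)]\le u(1,\theta)$.

(iii) If $u(t,\cdot)=S_tf$ for a test $f$, then $f(X)\le\hat u(X)$ almost surely.
\end{proposition}

\begin{proof}
Put $X_n=\theta+M_{1-t_n}$, $\mathcal G_n=\mathcal F_{1-t_n}$ and $U_n=u(t_n,X_n)$. The bounded supermartingale $U_n$ converges almost surely to some $U$, with $E[U]\le u(1,\theta)$. Set
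\[
\Delta_n=\frac{X_n-X_{n-1}}{\sqrt{t_n}},\qquad Z_n=\frac{X-X_{n-1}}{\sqrt{t_n}} .
\]

Fix $z$ and $\delta>0$. Consider the $\mathcal G_{n-1}$-measurable event
\[
|u(t_n,X_{n-1}+\sqrt{t_n}z)-U_{n-1}|>2\delta .
\]
On it, (\ref{reg}) gives $|U_n-U_{n-1}|>\delta$ as soon as $|\Delta_n-z|\le\delta/C$. By Lemma \ref{ball} with $T=q^{-1}-1$, the latter has conditional probability at least some $c>0$ independent of $n$. Since $U_n$ converges, L\'evy's conditional Borel-Cantelli lemma shows that the displayed event occurs only finitely often. Using rational $z$ and (\ref{reg}) again, we get almost surely
\begin{equation}\label{nt}
u(t_n,X_{n-1}+\sqrt{t_n}z)\to U\quad\text{locally uniformly in }z .
\end{equation}

Next, $Z_n=\Delta_n+\sqrt q\,Z_{n+1}$, so
\[
(1-\sqrt q)\sum_{n\le N}|Z_n|\le\sum_{n\le N}|\Delta_n|+|Z_{N+1}| .
\]
We have $E[|\Delta_n|^2\mid\mathcal G_{n-1}]\le C$ and $E|Z_n|^2\le C$. The martingale strong law and the Borel-Cantelli lemma give $\limsup\frac1N\sum_{n\le N}|Z_n|\le C$ almost surely. Thus the indices with $|Z_n|>R$ have upper density at most $C/R$. Along the other indices, (\ref{nt}) gives $u(t_n,X+\sqrt{t_n}z)\to U$. Letting $R\to\infty$ proves (i) with $U$ in place of $\hat u(X)$. The case $z=0$ shows that $U=\hat u(X)$, so (i) and (ii) hold.

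For (iii), stability under conditioning gives $E[f(X)\mid\mathcal G_n]\le U_n$. Let $n\to\infty$.
\end{proof}

\begin{theorem}\label{exist}
Problem \ref{prob} has an optimal test. If $\Theta_1$ and $\Theta_2$ are bounded, it also has a representative pair.
\end{theorem}

\begin{proof}
Let $f_m$ be a maximizing sequence. Along a subsequence, $S^1_tf_m\to u^1$ and $S^2_t(1-f_m)\to u^2$, where $u^i$ belongs to the class $\mathcal U$ of $\Sigma_i$. Then $u^1(1,\cdot)\le\alpha$ on $\Theta_1$ and $u^2(1,\cdot)\le1-\beta$ on $\Theta_2$.

Fix $a_i\in\Sigma_i$. We have
\[
f_m*\gamma_{t(a_1+a_2)}\le(S_t^1f_m)*\gamma_{ta_2},\qquad
(1-f_m)*\gamma_{t(a_1+a_2)}\le(S_t^2(1-f_m))*\gamma_{ta_1}.
\]
Add these inequalities and let $m\to\infty$. With $t_n=2^{-n}$, it follows that
\[
A^1_N=\frac1N\sum_{n\le N}u^1(t_n,\cdot)*\gamma_{t_na_2},\qquad
A^2_N=\frac1N\sum_{n\le N}u^2(t_n,\cdot)*\gamma_{t_na_1}
\]
satisfy $A_N^1+A_N^2\ge1$. By Proposition \ref{fatou}(i) and dominated convergence in $z$, we have $A_N^i\to\hat u^i$ almost surely under each law of the $i$-th hypothesis.

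Let $\phi=\liminf_NA^1_N$. Then $\phi=\hat u^1$ almost surely under each null law, and $1-\phi\le\hat u^2$ almost surely under each alternative law. Proposition \ref{fatou}(ii) gives $\rho_1(\phi)\le\alpha$ and $\rho_2(1-\phi)\le1-\beta$. So $\phi$ is optimal.

The second claim is the usual minimax argument, as in \cite[Theorem 1.8]{LRR}. Since $S_1^if$ is continuous, we may assume that $\Theta_i$ is compact. The probabilities dominated by $\rho_i$ on $C_b(\R^d)$ form a convex, weakly compact set. They are dominated on bounded Borel functions too, by the approximation used to prove that $S_tf\in\mathcal U$. If $k$ is a supergradient of $\beta(\cdot)$ at $\alpha$, then $k\rho_1(f)+\rho_2(1-f)\ge k\alpha+1-\beta$ for all tests. The minimax theorem gives a dominated pair $(P,Q)$ satisfying (\ref{mult}) for continuous tests, and hence for all tests. This pair is representative.
\end{proof}

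\subsection{Properties of nonrandomized tests}

We introduce the following condition on a covariance set $\Sigma$.

\medskip
(U1) For every $\xi\ne0$, the function $a\mapsto\xi^\top a\xi$ is not constant on $\Sigma$.
\medskip

Fix $a$ in the relative interior of $\Sigma$. Choose a basis $B_1,\dots,B_J$ of the span of $\Sigma-\Sigma$ with $a\pm B_j\in\Sigma$, and put $\cL_j=\tr(B_jD^2)$. Condition (U1) says that
\begin{equation}\label{ell}
\sum_j(\xi^\top B_j\xi)^2\ge c|\xi|^4 ,
\end{equation}
that is, $\sum_j\cL_j^2$ is elliptic. We first show that a test whose $G$-normal expectation is close to its Gaussian expectation is nearly constant.

\begin{lemma}\label{rigid}
Assume (U1). If $f_n$ are tests with $\int f_n\,d\gamma_a\to p$ and $S_1f_n(0)\to p$, then $f_n\to p$ in $L^2_{\rm loc}(\R^d)$.
\end{lemma}

\begin{proof}
After a linear change of variables, $a=I$. Put $u_n=S_tf_n$ and $w_n=f_n*\gamma_{tI}$. Then $u_n\ge w_n$, and
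\[
g_n:=\partial_tu_n-\tfrac12\Delta u_n\quad\text{satisfies}\quad\tfrac12|\cL_ju_n|\le g_n\le C/t .
\]
For $0<t<1$, It\^o's formula along a Brownian motion gives
\begin{equation}\label{duh}
\int(u_n-w_n)(t,\cdot)\,d\gamma_{(1-t)I}+\int_t^1\!\!\int g_n(s,\cdot)\,d\gamma_{(1-s)I}\,ds=\delta_n,
\end{equation}
where $\delta_n=(u_n-w_n)(1,0)\to0$. So any limit point $u$ of $(u_n)$ in $\mathcal U$ satisfies $\cL_ju=0$ for $t<1$. By (\ref{ell}), the Fourier transform of the bounded function $u(t,\cdot)$ is supported at the origin. Hence $u(t,\cdot)$ is constant, and the equation gives $u_t=0$. Therefore $u_n\to p$ and $Du_n\to0$ locally uniformly on $(0,1]\times\R^d$.

It remains to exclude oscillations of $f_n$ on small scales. Fix $\zeta\in C_c^\infty(\R^d)$ and let $t\le\frac12$. All integrals below are with respect to Lebesgue measure. Plancherel's theorem for $\zeta u_n$, together with (\ref{ell}) and (\ref{reg}), gives
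\begin{equation}\label{gard}
t\int\zeta^2|D^2u_n|^2\le Ct\int\zeta^2g_n^2+C\le C\int\zeta^2g_n+C .
\end{equation}
Let $\Psi_n(t)=\int\zeta^2(u_n^2+t|Du_n|^2)$. Integration by parts gives
\[
\Psi_n'=\int\zeta^2u_n(\Delta u_n+2g_n)+\int\zeta^2|Du_n|^2-2t\int\partial_tu_n\operatorname{div}(\zeta^2Du_n).
\]
Since $u_ng_n\ge0$, the sum of the first two terms is at least $-\int u_nD\zeta^2\cdot Du_n\ge-Ct^{-1/2}$. For the last term, use $|\partial_tu_n|\le C|D^2u_n|$, (\ref{reg}) and (\ref{gard}). We obtain
\[
\Psi_n'\ge-Ct^{-1/2}-C\int\zeta^2g_n .
\]
As $u_n\ge w_n\ge0$, we have $\liminf_{t\downarrow0}\Psi_n(t)\ge\int\zeta^2f_n^2$. Integrating in $t$ and using (\ref{duh}),
\[
\int\zeta^2f_n^2\le\Psi_n(t)+C\sqrt t+C\delta_n .
\]
The heat equation for $w_n$ and (\ref{duh}) also give $|\int\zeta^2(f_n-u_n(t,\cdot))|\le Ct+C\delta_n$. Let $n\to\infty$ and then $t\downarrow0$. We find $\limsup\int\zeta^2f_n^2\le p^2\int\zeta^2$ and $\int\zeta^2f_n\to p\int\zeta^2$. Hence $\int\zeta^2(f_n-p)^2\to0$.
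\end{proof}

\begin{proposition}\label{amb}
Assume (U1). There is $c_0\in(0,1]$ such that, for every Borel set $A$ and every $\eps>0$, the function $\psi=I_A*\gamma_{\eps a}$ satisfies
\[
S_\eps I_A\ge\psi+c_0\psi(1-\psi).
\]
\end{proposition}

\begin{proof}
Indicators cannot converge to $\frac12$ in $L^2_{\rm loc}$. So Lemma \ref{rigid} gives
\[
c_0:=\inf\{S_1I_A(0)-\tfrac12:\ \gamma_a(A)=\tfrac12\}>0 .
\]
By translation and scaling, it suffices to prove the claim for $\eps=1$ at the origin. Put $u=S_tI_A$, $w=I_A*\gamma_{ta}$ and $p=\gamma_a(A)$. The same scaling shows that $u-w\ge c_0$ wherever $w=\frac12$.

Let $W$ be a Brownian motion with covariance $a$. The continuous martingale $w(1-s,W_s)$ starts at $p$ and converges to $I_A(W_1)$. Hence it visits $\frac12$ before time $1$ with probability $2\min(p,1-p)$. Stop the nonnegative supermartingale $(u-w)(1-s,W_s)$ at the first such visit. This gives $u(1,0)-p\ge2c_0\min(p,1-p)$.
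\end{proof}

The next lemma is the central estimate. It does not need (U1).

\begin{lemma}\label{tilt}
Fix a positive definite matrix $a$ and numbers $0\le c_1\le c_2\le1$ with $c_2>0$. Let $f$ be a test, $\psi=f*\gamma_{\eps a}$ and $V=\psi(1-\psi)$, and suppose $\eps^{3/4}\le c_2/4$. For any $\theta$ and any $\Sigma$-martingale $M$, put $X=\theta+M_1$ and $m=E[\psi(X)]$. Then
\[
m+\eps^{3/4}m(1-m)\le S_1(\psi+c_1V)(\theta)+(c_2-c_1)E[V(X)]+C\eps ,
\]
where $C$ depends only on $\Sigma$, $a$ and $c_2$.
\end{lemma}

\begin{proof}
We first show that, for all $x$ and $y$,
\begin{equation}\label{shift}
|\psi(x)-\psi(y)|\le\frac{c_2}4V(y)+C\frac{|x-y|^4}{\eps^2}.
\end{equation}
This is trivial if $s:=|x-y|/\sqrt\eps>1$. Otherwise, let $R$ be the density of $N(x,\eps a)$ with respect to $\nu=N(y,\eps a)$. Then $\|R-1\|_{L^4(\nu)}\le Cs$, and
\[
\int|f-\psi(y)|^{4/3}d\nu\le\int|f-\psi(y)|\,d\nu\le2V(y).
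\]
H\"older's inequality gives $|\psi(x)-\psi(y)|=|\int(f-\psi(y))(R-1)\,d\nu|\le CsV(y)^{3/4}$. Young's inequality now yields (\ref{shift}).

Put $\eta=\eps^{3/4}$ and $N_t=E[\psi(X)\mid\mathcal F_t]-m$, so that $|N|\le1$. Let $E'$ be the expectation under the probability with density $1+\eta N_1$. By Girsanov's theorem, $M-\Gamma$ is a $\Sigma$-martingale under this probability, where
\[
\Gamma_t=\int_0^t\frac{\eta}{1+\eta N_{s-}}\,d[M,N]_s .
\]
The Kunita-Watanabe inequality gives $|\Gamma_1|\le C\eta[N]_1^{1/2}$. By the Burkholder-Davis-Gundy inequality, $E'|\Gamma_1|^4\le C\eta^4=C\eps^3$. The map $p\mapsto p+c_1p(1-p)$ is $2$-Lipschitz on $[0,1]$, so (\ref{shift}) implies
\[
S_1(\psi+c_1V)(\theta)\ge E'[(\psi+c_1V)(X-\Gamma_1)]\ge E'[\psi(X)]+\Big(c_1-\frac{c_2}2\Big)E'[V(X)]-C\eps .
\]
Finally,
\[
E'[\psi(X)]=m+\eta\operatorname{Var}\psi(X)=m+\eta m(1-m)-\eta E[V(X)]
\]
and $|E'[V(X)]-E[V(X)]|\le\eta E[V(X)]$. Since $2\eta\le c_2/2$, the claim follows.
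\end{proof}

We can now prove the main result. The test $I_A*\gamma_{\eps a}$ which appears in it adds independent $N(0,\eps a)$ noise to the observation and rejects if the result lies in $A$.

\begin{theorem}\label{main}
(i) Let $\Sigma$ satisfy (U1) and let $a$ be in its relative interior. There are $C,\eps_0>0$ such that, for every Borel set $A$, every $\theta$ and every $0<\eps\le\eps_0$, the number $m=S_1(I_A*\gamma_{\eps a})(\theta)$ satisfies
\[
m+\eps^{3/4}m(1-m)\le S_1I_A(\theta)+C\eps .
\]

(ii) Let $\Sigma_1$ or $\Sigma_2$ satisfy (U1). For each $\alpha\in(0,1)$ there is $\delta>0$ such that every nonrandomized test of level $\alpha$ has power at most $\beta(\alpha)-\delta$.
\end{theorem}

\begin{proof}
(i) Apply Lemma \ref{tilt} with $f=I_A$ and $c_1=c_2=c_0$. By Proposition \ref{amb} and (\ref{cost}),
\[
S_1(\psi+c_0V)\le S_1S_\eps I_A\le S_1I_A+C\eps .
\]
Then take the supremum over $M$.

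(ii) Write $e_1(f)=\rho_1(f)$, $e_2(f)=\rho_2(1-f)$, $p_1=\alpha$ and $p_2=1-\beta$. Both $p_1$ and $p_2$ lie in $(0,1)$. Let $\Sigma_i$ satisfy (U1), let $a$ be in its relative interior, and let $j$ be the other index.

Suppose that $e_l(I_A)\le p_l+\eps$ for $l=1,2$, and put $\psi=I_A*\gamma_{\eps a}$. Apply (i) to $A$ if $i=1$, and to its complement if $i=2$. Together with (\ref{cost}), this gives for small $\eps$
\[
e_i(\psi)\le p_i-\tfrac12p_i(1-p_i)\eps^{3/4}+C\eps,\qquad e_j(\psi)\le p_j+C\eps .
\]
Mix $\psi$ with the constant test for which $e_j=0$, giving the latter weight $2C\eps/p_j$. If $\eps$ is small enough, independently of $A$, the resulting test has $e_1<p_1$ and $e_2<p_2$. This contradicts the definition of $\beta$. So we may take $\delta$ to be such an $\eps$.
\end{proof}

\begin{example}\label{sharp}\rm
Let $\Sigma_1=\Sigma_2=\Sigma$, $\Theta_1=\{0\}$ and $\Theta_2=\{\mu\}$. Suppose (U1) fails for a vector $\xi$. Then $\xi\cdot M_1$ has the same normal law for all $\Sigma$-martingales $M$. Take $a\in\Sigma$ and $\mu=a\xi$. The half-spaces $\{\xi\cdot x>z\}$ are most powerful for $N(0,a)$ against $N(\mu,a)$, and their errors do not depend on $M$. So they are optimal in Problem \ref{prob}. Thus (U1) holds \emph{if and only if} there is no shift and no level for which a nonrandomized test is optimal.
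\end{example}

\subsection{Representation of optimal tests}

Theorem \ref{main} does not yet describe (\ref{form}). A representative pair need not be equivalent to Lebesgue measure, and it might ignore the set where the test randomizes. We exclude this under the following condition.

\medskip
(U2) There are $a\in\Sigma$ and $q\in(0,1)$ with $qa\in\Sigma$.
\medskip

Condition (U2) implies (U1). It holds if $\Sigma$ has nonempty interior or if the overall scale of the covariance is uncertain. For $d=1$, both conditions say that $\Sigma$ is not a singleton.

\begin{theorem}\label{ties}
Let $\Sigma_1$ or $\Sigma_2$ satisfy (U2). For every optimal test $\phi$ and every representative pair $(P,Q)$ at the same level,
\[
P(0<\phi<1)>0 .
\]
In particular, the set of ties in (\ref{form}) has positive probability under $P$ and $Q$.
\end{theorem}

\begin{proof}
We have $Q=kP$ on $\{0<\phi<1\}$, and (\ref{mult}) is symmetric in the two hypotheses. So we may assume that $a,qa\in\Sigma_1$. Put $\psi_\eps=\phi*\gamma_{\eps a}$ and $u=S^1_t\phi$. From (\ref{mult}) we get $E_P[\phi]=\alpha$. By (\ref{cost}), $E_Q[1-\psi_\eps]\le1-\beta+C\eps$, so (\ref{mult}) also gives
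\begin{equation}\label{low}
E_P[\psi_\eps]\ge\alpha-C\eps .
\end{equation}
On the other hand, $\max(\psi_\eps,\psi_{q\eps})\le S^1_\eps\phi$, and $E_P[S^1_\eps\phi]\le\alpha+C\eps$ by (\ref{cost}). Since $|x-y|=2\max(x,y)-x-y$, it follows that $E_P|\psi_\eps-\psi_{q\eps}|\le C\eps$.

Therefore $\psi_{q^n}$ converges $P$-almost surely, and in $L^1(P)$ at rate $Cq^n$. Its limit $\tilde\phi$ satisfies $E_P[\tilde\phi]\ge\alpha$. As $\psi_t\le u(t,\cdot)$, we also have $\tilde\phi\le\hat u$. Proposition \ref{fatou}(ii) and (iii) give $\rho_1(\max(\phi,\hat u))\le\alpha$. Hence $\tilde\phi=\max(\phi,\hat u)=\phi$, $P$-almost surely, and
\begin{equation}\label{rate}
E_P|\phi-\psi_\eps|\le C\eps,\qquad\eps=q^n .
\end{equation}

Now apply Lemma \ref{tilt} with $c_1=0$, $c_2=1$ and $\theta\in\Theta_1$. There $m\le S_1^1\psi_\eps(\theta)\le\alpha+C\eps$, so
\[
\rho_1\big((1+(1-\alpha)\eps^{3/4})\psi_\eps-\psi_\eps(1-\psi_\eps)\big)\le\alpha+C\eps .
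\]
Using $E_P\le\rho_1$ and (\ref{low}), we obtain
\[
E_P[\psi_\eps(1-\psi_\eps)]\ge\alpha(1-\alpha)\eps^{3/4}-C\eps .
\]
If $\phi\in\{0,1\}$ $P$-almost surely, then $\psi_\eps(1-\psi_\eps)\le|\phi-\psi_\eps|$. This contradicts (\ref{rate}) for large $n$.
\end{proof}

It follows that the Huber-Strassen theorem has no analogue here.

\begin{corollary}
Let $\Sigma_1$ or $\Sigma_2$ satisfy (U2), and suppose $\beta(\alpha)>\alpha$ for some $\alpha$. Then no pair is representative at all levels.
\end{corollary}

\begin{proof}
Suppose $(P,Q)$ is such a pair. Then $Q\ll P$, because $\beta(0+)=0$, and $dQ/dP$ is not constant. Choose $k$ with $\alpha':=P(dQ/dP>k)\in(0,1)$. An optimal test at level $\alpha'$ exists by Theorem \ref{exist}, and it equals $I_{\{dQ/dP>k\}}$ $P$-almost surely. This contradicts Theorem \ref{ties}.
\end{proof}

\section{Results for some special hypotheses}

\subsection{Continuous optimal tests}

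Sun and Ji \cite{SJ} also pose the problem over $L^1_c$, the completion of the bounded continuous functions under the norm $\rho_1(|f|)\vee\rho_2(|f|)$. In the following case the optimum is attained there. The result also shows that an arbitrarily small uncertainty in the variance removes the jump of the classical test.

\begin{theorem}\label{holder}
Let $d=1$, let $\Theta_1,\Theta_2$ be bounded, and let $\Sigma_1=[\lambda,\Lambda]$ with $\lambda<\Lambda<2\lambda$. Every optimal test agrees Lebesgue almost everywhere with a function which is locally H\"older continuous of exponent $s=2-\Lambda/\lambda$. This function is again an optimal test.
\end{theorem}

\begin{proof}
Let $\phi$ be optimal, and take a representative pair $(P,Q)$ from Theorem \ref{exist}. Use the notation of the proof of Theorem \ref{ties}, with $a=\Lambda$ and $q=\lambda/\Lambda$. Put $F_\eps=\psi_\eps-\psi_{q\eps}$. Then
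\[
|F_\eps|*\gamma_{\eps\Lambda}\le2S^1_{2\eps}\phi-\psi_{2\eps}-\psi_{(1+q)\eps} .
\]
So (\ref{cost}) and (\ref{low}) give $E_P[|F_\eps|*\gamma_{\eps\Lambda}]\le C\eps$.

Let $b=\Lambda-\lambda$. The inequality $(y+z)^2/\Lambda\le y^2/\lambda+z^2/b$ yields
\[
(|F_\eps|*\gamma_{\eps\Lambda})(x)\ge c\,e^{-(x-x_0)^2/(2\lambda\eps)}(|F_\eps|*\gamma_{\eps b})(x_0).
\]
Let $\eps\le1$ and let $x_0$ range over a bounded set. Since $E_P\le\rho_1$ and $\Theta_1$ is bounded, Lemma \ref{ball} shows that the $P$-expectation of the exponential is at least $c\eps^{\Lambda/(2\lambda)}$. Hence $(|F_\eps|*\gamma_{\eps b})(x_0)\le C\eps^{s/2}$.

We have $\gamma_{\eps b/2}+\sqrt\eps\,|\gamma'_{\eps b/2}|\le C\gamma_{\eps b}$. Moreover, $F_\eps*\gamma_{\eps b/2}=\psi_t-\psi_{rt}$, where $t=\eps(1+b/(2\Lambda))$ and $r=(2\lambda+b)/(2\Lambda+b)<1$. Thus, on bounded sets,
\[
|\psi_t-\psi_{rt}|+\sqrt t\,|\psi_t'-\psi_{rt}'|\le Ct^{s/2},\qquad0<t\le1 .
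\]
Sum along $t=r^n$. Then $\psi_t$ converges to a function $\tilde\phi$, with $|\tilde\phi-\psi_t|\le Ct^{s/2}$ and $|\psi_t'|\le Ct^{(s-1)/2}$ on bounded sets. Choosing $\sqrt t$ comparable to $|x-y|$ gives $|\tilde\phi(x)-\tilde\phi(y)|\le C|x-y|^s$. Clearly $\tilde\phi=\phi$ almost everywhere. It is optimal by (\ref{cost}) and bounded convergence.
\end{proof}

\subsection{Small shifts}

In this subsection $\Sigma_1=\Sigma_2=\Sigma$, $\Theta_1=\{0\}$ and $\Theta_2=\{\mu\}$ with $\mu\neq0$. We fix $\alpha$ and write $\beta_\mu$ for the optimal power. Put
\[
\|x\|=\min_{a\in\Sigma}(x^\top a^{-1}x)^{1/2},\qquad\|\xi\|_*=\max_{a\in\Sigma}(\xi^\top a\xi)^{1/2}.
\]
These are dual norms, by the minimax theorem applied to $2\xi\cdot x-\xi^\top a\xi$. Let $\mathcal B=\{\|x\|<1\}$. Let $\mathcal H_\alpha$ be the set of smooth functions $h:\mathcal B\to[0,1]$ with $h(0)=\alpha$ and $\cL_jh=0$ for all $j$. Define
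\[
K_\alpha(\mu)=\sup_{h\in\mathcal H_\alpha}\mu\cdot Dh(0).
\]
This is the best constant in a Schwarz lemma for the system $\cL_jh=0$. Under (U1) it is finite, by interior elliptic estimates. Affine functions show that $K_\alpha(\mu)\ge\min(\alpha,1-\alpha)\|\mu\|$.

\begin{theorem}\label{local}
Assume (U1). As $\mu\to0$,
\[
\beta_\mu=\alpha+(1+o(1))\frac{K_\alpha(\mu)}{\sqrt{2\log(1/|\mu|)}} .
\]
Moreover, there is $c>0$ such that, for small $\mu$, every nonrandomized test of level $\alpha$ has power at most $\alpha-c$.
\end{theorem}

\begin{proof}
Put $L=\sqrt{2\log(1/|\mu|)}$, and let $a$ be the relative interior point fixed in Section 3.2. The function $K_\alpha$ is sublinear and finite, hence continuous. So we may argue along sequences for which $\mu/|\mu|$ converges, and pass to subsequences.

\emph{Upper bound.} Let $\phi$ be an optimal test. The function $1-S_1(1-\phi)$ is Lipschitz by (\ref{reg}), and it is at least $\alpha$ at $\mu$. Hence
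\begin{equation}\label{narrow}
\alpha-C|\mu|\le E[\phi(M_1)]\le\alpha\quad\text{for every $\Sigma$-martingale }M .
\end{equation}
Let $a'\in\Sigma$ and $s,t\in(0,1)$, and put $F=\phi*(\gamma_{t(a+sB_j)}-\gamma_{ta})$. Use covariance $a'$ up to time $1-t$, and then $a+sB_j$ or $a$ according to the sign of $F(M_{1-t})$. Comparing this with the opposite choice in (\ref{narrow}) gives
\[
\int|F|\,d\gamma_{(1-t)a'}\le C|\mu| .
\]
By Taylor's formula in $s$, we also have $|F-\frac{st}2\cL_j(\phi*\gamma_{ta})|\le Cs^2$.

Fix $r\in(0,1)$. Choose $t,\tau,\eta>0$ so that $(r+\tau/\sqrt\lambda)^2/(1-t)=1-2\eta$. Given $x$ with $\|x\|\le rL$, let $a'$ attain the minimum defining $\|x\|$. On the ball $|y-x|\le\tau L$, the density $\gamma_{(1-t)a'}$ is at least $c|\mu|^{1-2\eta}$. Taking $s=|\mu|^\eta$, we obtain
\[
\int_{|y-x|\le\tau L}|\cL_j(\phi*\gamma_{ta})(y)|\,dy\le CL^d|\mu|^\eta .
\]
The integrand is bounded on $\R^d$. Convolve it with $\gamma_{(1-t)a}$ and its derivatives, whose integrals outside a ball of radius $\tau L$ are $O(|\mu|^c)$. It follows that $\cL_j(\phi*\gamma_a)$ and each of its derivatives are $O(|\mu|^c)$ on $\{\|x\|\le rL\}$.

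Let $h_\mu(y)=(\phi*\gamma_a)(Ly)$. Then $0\le h_\mu\le1$, and $\cL_jh_\mu\to0$ with all derivatives, locally uniformly in $\mathcal B$. By the interior estimates for the elliptic operator $\sum_j\cL_j^2$, a subsequence converges in $C^\infty(\mathcal B)$ to some $h$. By (\ref{narrow}), $h\in\mathcal H_\alpha$. Since $h_\mu(0)\le\alpha$ and $\beta_\mu\le h_\mu(\mu/L)$,
\[
\beta_\mu-\alpha\le h_\mu(\mu/L)-h_\mu(0)=\frac{\mu\cdot Dh(0)+o(|\mu|)}L\le\frac{K_\alpha(\mu)+o(|\mu|)}L .
\]

\emph{Lower bound.} Fix $h\in\mathcal H_\alpha$ and $r\in(0,1)$. Take $\chi\in C_c^\infty(\mathcal B)$ with $0\le\chi\le1$ and $\chi=1$ on $\sqrt r\,\mathcal B$. Define $f(x)=(\chi h)(rx/L)$ and $w=f*\gamma_{ta}$. Then $|D^2f|\le CL^{-2}$, and $\cL_jf=0$ on $\{\|x\|<L/\sqrt r\}$. It\^o's formula gives
\[
E[f(x+M_1)]-w(1,x)=\frac12E\int_0^1\tr\big((a_s-a)D^2w(1-s,x+M_s)\big)\,ds .
\]
The integrand is at most $C\sum_j(|\cL_jf|*\gamma_{(1-s)a})(x+M_s)$ in absolute value. Continuing $M$ after time $s$ with covariance $a$ gives another $\Sigma$-martingale. Hence
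\[
|E[f(x+M_1)]-w(1,x)|\le C\sup_{M'}\Pr(\|x+M'_1\|\ge L/\sqrt r).
\]
If $\|\xi\|_*=1$, then $\Pr(\xi\cdot M'_1\ge R)\le e^{-R^2/2}$. Finitely many such $\xi$ determine $\|\cdot\|$ up to a factor arbitrarily close to $1$. So the right side is $O(|\mu|^{1+c})$ for $x\in\{0,\mu\}$.

The bound on $D^2f$ gives $w(1,0)=\alpha+O(L^{-2})$ and
\[
w(1,\mu)-w(1,0)=\frac{r\,\mu\cdot Dh(0)}L+O(|\mu|L^{-2}).
\]
Thus $\rho_1(f)\to\alpha$ and $\bar\rho_2(f)-\rho_1(f)=(r\mu\cdot Dh(0)+o(|\mu|))/L$. Mixing $f$ with the constant $0$ or $1$, with weight $o(1)$, makes its size exactly $\alpha$. This multiplies the difference by $1-o(1)$. Now let $r\uparrow1$ and optimize over $h$.

\emph{Nonrandomized tests.} If $I_A$ has level $\alpha$, then $p=\gamma_a(A)$ satisfies $p+c_0p(1-p)\le\alpha$ by Proposition \ref{amb}. So $p$ stays a fixed distance below $\alpha$, and the power of $I_A$ is at most $p+C|\mu|$.
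\end{proof}

For small shifts, the likelihood ratio in (\ref{form}) determines the test only on a set of vanishing probability.

\begin{corollary}\label{allties}
Assume (U2). Let $\phi_\mu$ be optimal tests and $(P_\mu,Q_\mu)$ representative pairs. Then $E_{P_\mu}|\phi_\mu-\alpha|\to0$ as $\mu\to0$. In particular, the $P_\mu$-probability of a tie in (\ref{form}) tends to $1$.
\end{corollary}

\begin{proof}
By (\ref{narrow}) and Lemma \ref{rigid}, $\phi_\mu\to\alpha$ in $L^2_{\rm loc}$. So the convolution of $\phi_\mu$ with any fixed Gaussian density tends to $\alpha$ locally uniformly. The measures $P_\mu$ are tight. The constant in (\ref{rate}) is uniform in $\mu$, because $k\ge(1-\beta_\mu)/(1-\alpha)\to1$. Let $\mu\to0$ and then $\eps\to0$.
\end{proof}

\begin{example}\rm
If $\Sigma$ has nonempty interior, then $\mathcal H_\alpha$ consists of affine functions, and $K_\alpha(\mu)=\min(\alpha,1-\alpha)\|\mu\|$. For $d=1$ and $\Sigma=[\underline\sigma^2,\overline\sigma^2]$ with $0<\underline\sigma<\overline\sigma$, this gives
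\[
\beta_\mu-\alpha\sim\frac{\min(\alpha,1-\alpha)\,|\mu|}{\overline\sigma\sqrt{2\log(1/|\mu|)}} .
\]
If $d=2$ and $\Sigma=\{\sigma^2I:\underline\sigma\le\sigma\le\overline\sigma\}$, then $\mathcal H_\alpha$ consists of harmonic functions on the disc of radius $\overline\sigma$. The extremal function is the Poisson integral of an arc of angle $2\pi\alpha$, and $K_\alpha(\mu)=2\sin(\pi\alpha)|\mu|/(\pi\overline\sigma)$.
\end{example}

The last example shows that these effects disappear when the whole path of the $G$-Brownian motion is observed. Its weights are a continuous-time version of the variance-stabilizing weights in \cite{Had}.

\begin{example}\rm
Suppose we observe $(X_t)_{t\le1}$, where $X=M$ under the null hypothesis and $X_t=t\mu+M_t$ under the alternative. Choose $\xi$ with $\|\xi\|_*=1$ and $\xi\cdot\mu=\|\mu\|$. Put $Y=\xi\cdot X$, so that $c\le d\langle Y\rangle_t/dt\le1$, and let
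\[
H_t=\exp\int_0^t\frac{ds-d\langle Y\rangle_s}{2(1-s)}\ge1 .
\]
Then $d[(1-t)H_t^2]=-H_t^2\,d\langle Y\rangle_t$ and $(1-t)H_t^2\le(1-t)^c$. Hence $\int_0^1H^2d\langle Y\rangle=1$.

The statistic $T=\int_0^1H\,dY$ is a Borel function of the path, by integration by parts. By the Dambis-Dubins-Schwarz theorem, it is standard normal under every null law. Under every alternative law, it is at least a standard normal variable plus $\|\mu\|$. So, with $\Phi$ the standard normal distribution function, the region $\{T>\Phi^{-1}(1-\alpha)\}$ has size $\alpha$ and power at least $\Phi(\Phi^{-1}(\alpha)+\|\mu\|)$. This is the classical optimum for a Brownian motion whose covariance attains $\|\mu\|$.

Thus the path admits a nonrandomized optimal test, whose power exceeds $\alpha$ by an amount of order $|\mu|$. Under (U1), Theorem \ref{local} shows that the endpoint $X_1$, which is sufficient in the Gaussian case, retains a vanishing fraction of this gain as $\mu\to0$.
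\end{example}

\end{document}
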